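# Learning Theory and White Noise for General Metric Losses

Claude

*Autonomous unpublished manuscript*

Key words: *learning theory*, *accuracy confidence function*, *local entropy*, *white noise*, *comparison of experiments*, *Markov's inequality for polynomials*.

## 1. NOTATION

Throughout, $\mu$ is a Borel probability measure on $X=\mathbb R^d$, and functions that agree $\mu$-almost everywhere are identified. We write $\|\cdot\|_q$ for the norm of $L_q(\mu)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$.

The logarithm $\log$ is binary, $\ln$ is natural, and mutual information $I$ is measured in nats. We write $\Phi$ for the standard normal distribution function and put $c^\pm=\max(\pm c,0)$. A *sign* is a random variable with values $\pm1$. Constants $C$ may change from line to line and are absolute unless stated otherwise. Sample sizes are rounded up.

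We use the Orlicz norm $\|\zeta\|_\psi=\inf\{B>0:\mathbb Ee^{|\zeta|/B}\le2\}$. If $a\ge0$ and $\mathbb P\{|\zeta|>x\}\le e^{a-x/b}$ for all $x>0$, then $\|\zeta\|_\psi\le Cb(1+a)$.

## 2. SETTING OF THE PROBLEM

Let $\Theta$ be a compact subset of $L_2(\mu)$ consisting of functions with values in $[-1,1]$. The class $\mathscr M(\Theta,\mu)$ consists of the probability measures $\rho$ on $X\times[-1,1]$ with marginal $\mu$ whose regression function $f_\rho(x)=\mathbb E(y|x)$ lies in $\Theta$. Both $\Theta$ and $\mu$ are known, and we observe a sample $\boldsymbol z$ of $m$ independent pairs with law $\rho$.

The error is measured in a separable pseudometric space $(S,\tau)$ containing $\Theta$. **The only assumption on the loss is that $\Theta$ is totally bounded in $(S,\tau)$.** An *estimator* is a Borel map into $S$ of the data and an independent random seed. The *accuracy confidence function* is

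$$\mathrm{AC}_m(\eta)=\inf_{f_{\boldsymbol z}}\ \sup_{\rho\in\mathscr M(\Theta,\mu)}\mathbb P\{\tau(f_{\boldsymbol z},f_\rho)\ge\eta\}.$$

For $\tau(f,g)=\|f-g\|$, it was bounded in terms of local entropy from below in [1] (for functions bounded by $1/4$) and from above by Malykhin [2]. For that loss, then, the difficulty of learning depends only on the $L_2(\mu)$ distances within $\Theta$. We ask whether this remains true for other losses, when no entropy formula is available.

To state the question precisely, consider *white noise of intensity $m$ for $f$*. This is the observation

$$h\mapsto m\langle f,h\rangle+\sqrt m\,\xi(h),\qquad h\in L_2(\mu),$$

where $\xi$ is the isonormal Gaussian process. For estimators $T$ based on it, put

$$\mathrm{WN}_m(\eta)=\inf_T\sup_{f\in\Theta}\mathbb P\{\tau(T,f)\ge\eta\}.$$

This function is determined by the loss and the distances $\|f-g\|$, $f,g\in\Theta$. Indeed, an isometry of $\Theta$ extends to its closed affine hull, and noise orthogonal to the hull carries no information.

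We compare $\mathrm{AC}$ with $\mathrm{WN}$, with constants independent of the loss.

- A white noise estimator can be replaced by a sample estimator at the cost of any factor greater than $2$ in the error. The number $2$ is optimal. The sample size grows by the squared logarithm of the local entropy, and only by a constant factor if $\Theta$ has polynomial entropy in the uniform norm.
- For classes bounded by $1/4$ there is a converse with logarithmic factors. These become constants if $\Theta$ has polynomial uniform entropy and satisfies an inequality between the uniform and $L_2$ norms.

In particular, the two functions are equivalent up to constant factors in $m$ and $\eta$, at error probabilities up to $1/4$, for Hölder balls of **every positive smoothness** on a cube. Here the functions must be bounded by $1/4$, and $\mu$ must dominate a multiple of Lebesgue measure on the cube.

## 3. SOME DEFINITIONS

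The *local packing number* $\overline P(\varepsilon)$ is the largest number of points of $\Theta$ whose mutual $L_2(\mu)$ distances lie in $[\varepsilon,20\varepsilon]$. Some results will use one or both of the following conditions, where $D,p,\gamma>0$.

**(U)** For $0<\varepsilon\le1$, the class $\Theta$ is covered by at most $\exp(D\varepsilon^{-p})$ balls of radius $\varepsilon$ in $L_\infty(\mu)$.

**(N)** For all $f,g\in\Theta$, we have $\|f-g\|_\infty\le D\|f-g\|^\gamma$.

A *prior* is a finitely supported probability measure on $\Theta$, and $\theta$ denotes a random function with this law. An *experiment* is an observation whose law is determined by $\theta$. Experiments used together are conditionally independent given $\theta$. An *$(\eta,\alpha)$-estimator* is an estimator $T$ with $\mathbb P\{\tau(T,\theta)\ge\eta\}\le\alpha$.

Given an experiment $E$, let $\theta'$ be a draw from the posterior distribution, conditionally independent of $\theta$ given the data. Put

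$$Q_E(\eta)=\mathbb P\{\tau(\theta,\theta')\ge\eta\}.$$

Thus $\theta'$ is an $(\eta,Q_E(\eta))$-estimator with values in the support of the prior.

The *signed sample* is obtained from $\boldsymbol z$ by replacing each $y_i$ with a sign of mean $y_i$. Its law depends only on $f_\rho$.

Suppose that a function $v=v_\theta$ with $|v|\le1$ is assigned to each value of $\theta$. For $0<t\le1/4$, a *$t$-trial* is a pair $(x,\sigma)$, where $x$ has law $\mu$ and $\sigma$ is a sign of mean $\sqrt t\,v(x)$. A *standard experiment* $E$ consists of white noise of intensity $s\ge0$ for $v$ and, for finitely many $t_j$, independent Poisson numbers of $t_j$-trials with means $\lambda_j$. Its *information function* is

$$J_E(w)=s+\sum_j\lambda_j\varphi_w(t_j),\qquad \varphi_w(t)=\frac t{1-tw},\qquad 0\le w\le1 .$$

## 4. PRELIMINARY FACTS

We need the following upper bound.

**Theorem** [2, Sec. 5]. *If $\overline P\le\phi$ and $\phi$ is nonincreasing, then there is a $\Theta$-valued estimator such that, for all $\rho\in\mathscr M(\Theta,\mu)$ and $r>0$,*

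$$\mathbb P\{\|f_{\boldsymbol z}-f_\rho\|>r\}\le c_1\phi(r/16)\,e^{-c_2mr^2},\tag{1}$$

*where $c_1,c_2>0$ are absolute constants.*

Local entropy also gives the $L_2$ rate for certain unbounded star-shaped classes [3]. For linear functionals on convex classes, the rate is given by a modulus of continuity; see [4]. For nonsmooth functionals, polynomial approximation enters [5].

Asymptotic equivalence with white noise transfers risk bounds for all bounded losses [6]–[8]. It requires smoothness greater than $d/2$, and for $d=1$ it fails at smoothness $1/2$ [9]. Without smoothness, Bartl and Mendelson [10] used generic chaining to bound the sample complexity of convex classes under the square loss by Gaussian quantities. Our results require no convexity of the class or linear structure of the loss.

We next collect some standard facts. The data have the same joint law with $\theta'$ as with $\theta$. Hence, by the triangle inequality,

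$$Q_E(2\eta)\le2\alpha\quad\text{if an $(\eta,\alpha)$-estimator can be computed from }E.\tag{2}$$

For the same reason, if a test chooses between two sets $A,B\subset\Theta$, then

$$\mathbb P\{\theta\in A,\ \theta'\in B\}\le\mathbb P\{\theta\in A,\ B\text{ is chosen}\}+\mathbb P\{\theta\in B,\ A\text{ is chosen}\}.\tag{3}$$

If $\tau<2\eta$ on $\Theta\times\Theta$, then $\mathrm{AC}$ and $\mathrm{WN}$ vanish at $2\eta$, and our theorems are trivial. We exclude this case in the proofs. Testing two points at distance at least $2\eta$ then gives

$$\mathrm{WN}_m(\eta)\ge\Phi(-\sqrt m)\ge e^{-3m},\qquad \mathrm{AC}_m(\eta)\ge\tfrac14\left(\tfrac{15}{16}\right)^m\ge\tfrac14e^{-m/4}.\tag{4}$$

The second bound is for classes bounded by $1/4$, where the Hellinger affinity of one signed observation is at least $\sqrt{15}/4$.

**Lemma 1.** *Consider a signed sample of fixed size, or white noise of fixed intensity. Suppose that every prior admits an $(\eta,\alpha)$-estimator with values in its support. Then, for every $\eta'>\eta$, there is a finite-valued estimator $T$ with $\mathbb P_f\{\tau(T,f)\ge\eta'\}\le\alpha$ for all $f\in\Theta$.*

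**Proof.** Round the estimators to a finite $(\eta'-\eta)$-net of $(\Theta,\tau)$. Both experiments are dominated. The randomized rules with values in the net therefore form a convex weak-$*$ compact set, on which each error probability is affine and continuous. The minimax theorem gives the claim. $\square$

**Lemma 2.** *Let $K\ge1$ be an integer. In each of the following cases there are finitely many points $t_j\in(0,1/4]$ and real numbers $c_j$ satisfying the stated bounds for all $w\in[0,1]$.*

(a) $\sum|c_j|\le8K^2$ *and* $\left|\sum c_j\varphi_w(t_j)-1\right|\le3\cdot2^{-K}w^K$.

(b) *Given $t_0\in(0,1/4]$ with $32t_0^2K^4\le1$,*

$$\sum|c_j|\le32t_0^2K^4,\qquad\Big|\varphi_w(t_0)-t_0-\sum c_j\varphi_w(t_j)\Big|\le4^{-K}.$$

**Proof.** Give the polynomials of degree at most $K$ the uniform norm on $[0,1/4]$. By Markov's inequality, differentiation has norm at most $8K^2$. So the functionals $P'(0)$ and $P(t_0)-P(0)-t_0P'(0)$ have norms at most $8K^2$ and $32t_0^2K^4$.

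The dual unit ball is the convex hull of the point evaluations and their negatives. Hence each functional equals $\sum c_jP(t_j)$ with the required bound on $\sum|c_j|$.

Apply this to the Taylor polynomial of $\varphi_w$ of degree $K$. The remainder is

$$\frac{t^{K+1}w^K}{1-tw}\le\frac{4^{-K}w^K}3 .$$

Both estimates follow, since $\varphi_w(0)=0$, $\varphi_w'(0)=1$ and $K^22^{-K}\le9/8$. A node at zero contributes nothing and can be dropped. $\square$

## 5. MAIN RESULTS

The assumptions of Sec. 2 are in force, $m\ge1$ is an integer, and $\eta>0$.

**Theorem 1.** *Let $H\ge1$ satisfy $\ln\overline P(\varepsilon)\le H$ for all $\varepsilon\ge\sqrt{H/m}$; the value $H=5m$ is always admissible. Let $0<\beta<1$. If $n\ge Cm\log^2(2H/\beta)$, then*

$$\mathrm{AC}_n(\eta')\le3\,\mathrm{WN}_m(\eta)^{1-\beta}\qquad\text{for all }\eta'>2\eta .\tag{5}$$

**Theorem 2.** *Under condition* (U), *inequality* (5) *holds for $0<\beta<1$ and $n\ge C(D,p)\,m\log^2(2/\beta)$.*

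**Theorem 3.** *Suppose that $\|f\|_\infty\le1/4$ on $\Theta$. Then, with $L=\log(2m)$,*

$$\mathrm{WN}_{CLm}(CL\eta)\le C\big(L\cdot\mathrm{AC}_m(\eta)\big)^{1/2}.\tag{6}$$

*If* (U) *and* (N) *also hold, then* (6) *is valid with $L=1$ and $C=C(D,p,\gamma)$.*

**Corollary.** *Suppose that $\|f\|_\infty\le1/4$ on $\Theta$ and that* (U) *and* (N) *hold. Then, with $C=C(D,p,\gamma)$, each of the inequalities*

$$\mathrm{AC}_{Cm}(C\eta)\le\mathrm{WN}_m(\eta),\qquad\mathrm{WN}_{Cm}(C\eta)\le\mathrm{AC}_m(\eta)$$

*holds whenever its right-hand side is at most $1/4$. Consequently, if two such classes, possibly with different marginals, are isometric in $L_2$ and carry the same loss, then their accuracy confidence functions bound each other in the same way.*

We do not know whether the logarithms in Theorems 1 and 3 are necessary. The estimators come from the minimax theorem, and no computational claim is made.

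The main step is to show that the whole joint law of $(\theta,\theta')$ is controlled by the information function. Lemma 2 then lets us match information functions to high order. Passing between Poisson and Gaussian models by interpolation is an idea from spin glass theory; see [11], and [12] for a related comparison of mutual informations. Part (b) below is a "less noisy" comparison in the sense of [13].

**Lemma 3.** (a) *Let $E_0,E_1$ be standard experiments. Define $E_u$, $0\le u\le1$, by linear interpolation of $s$ and the $\lambda_j$. Let $\hat v$ be the posterior mean of $v$ in $E_u$, and put $v'=v_{\theta'}$. Then, for every $F\subset\Theta\times\Theta$,*

$$\frac d{du}\mathbb P_u\{(\theta,\theta')\in F\}=\mathbb E_u\Big[\mathbf 1_F(\theta,\theta')\int(J_{E_1}-J_{E_0})(\hat v^2)\,(v-\hat v)(v'-\hat v)\,d\mu\Big].\tag{7}$$

(b) *Let $Y$ be a standard experiment with $J_Y\le s/2$, and let $Z$ be white noise of intensity $s$ for $v$. For every prior and every finite-valued $U$ conditionally independent of these experiments given $\theta$,*

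$$I(U;Y)\le I(U;Z)\le s/2.\tag{8}$$

**Proof.** Let $v_i$ be the functions assigned to the support points, and let $\pi=(\pi_i)$ be the posterior. Let $\Psi$ be a $C^2$ function on the simplex. Increasing a parameter adds conditionally independent observations. The posterior does not depend on the order of observations, so we may process the new ones last.

Increasing $\lambda_j$ by $h$ adds one trial with probability $h+O(h^2)$, and more than one with probability $O(h^2)$. Therefore $\partial_{\lambda_j}\mathbb E\Psi(\pi)=\mathbb E[\Psi(\pi^+)-\Psi(\pi)]$, where, with $t=t_j$,

$$\pi_i^+=\pi_i\left(1+\frac{\sigma\sqrt t\,(v_i-\hat v)(x)}{1+\sigma\sqrt t\,\hat v(x)}\right).$$

Given the old data and $x$, the sign $\sigma$ has mean $\sqrt t\,\hat v(x)$.

As $s$ increases, the posterior satisfies the filtering equation $d\pi_i=\pi_i\langle v_i-\hat v,dB_s\rangle$, where $B$ is a standard Brownian motion in the span of the $v_i$. Itô's formula gives

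$$\partial_s\mathbb E\Psi(\pi)=\tfrac12\mathbb E\sum_{i,k}\partial_{ik}\Psi(\pi)\,\pi_i\pi_k\langle v_i-\hat v,v_k-\hat v\rangle .$$

These right derivatives are continuous in the parameters, so the chain rule applies.

(a) Averaging over the new trial gives

$$\mathbb E(\pi_i^+\pi_k^+\mid\pi)-\pi_i\pi_k=\pi_i\pi_k\int\frac{t\,(v_i-\hat v)(v_k-\hat v)}{1-t\hat v^2}\,d\mu .$$

Taking $\Psi(\pi)=\sum_{(i,k)\in F}\pi_i\pi_k$ proves (7).

(b) By continuity, we may assume that all conditional probabilities of $U$ given $\theta$ are positive. Let $\Psi(\pi)$ be the entropy of $U$ under $\pi$. Let $\hat v_U$ be the posterior mean of $v$ when $U$ is also known.

White noise decreases $\mathbb E\Psi$ at rate $\frac12\mathbb E\|\hat v_U-\hat v\|^2$. Since relative entropy is at most the $\chi^2$ divergence, one $t$-trial decreases it by at most

$$\mathbb E\int\varphi_{\hat v^2}(t)\,(\hat v_U-\hat v)^2\,d\mu.$$

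Thus $\mathbb E\Psi$ does not increase along the segment from $Y$ to $Z$. This proves the first inequality. The second follows from $I(\theta;Z)\le\frac s2\mathbb E\|v\|^2$. $\square$

**Proof of Theorem 1.** Fix a prior and $\alpha>\mathrm{WN}_m(\eta)$; we may assume $\alpha<1$. Apply (1) to the first $m$ signed observations, with $\phi(r)=\sup_{\varepsilon\ge r}\overline P(\varepsilon)$. We obtain a preliminary estimate $g\in\Theta$ such that

$$\mathbb E\exp\big(m\|\theta-g\|_q^q/B\big)\le2\tag{9}$$

with $q=2$ and $B=CH$. The rest of the proof uses only (9), for any $q\ge1$.

Choose an integer $K\ge q/2$ with $48B\,2^{-K}\le\beta$. Condition on the preliminary data, including $g$, and set $v=(\theta-g)/2$. With the coefficients of Lemma 2(a), define

$$E_0:\ s=4m,\ \ \lambda_j=4mc_j^-;\qquad\qquad E_1:\ s=0,\ \ \lambda_j=4mc_j^+.$$

Then $|J_{E_1}(w)-J_{E_0}(w)|\le12m2^{-K}w^K$.

Let $Q(u)$ be the probability that $\tau(\theta,\theta')\ge2\eta$ when the preliminary data and $E_u$ are observed. The experiment $E_0$ contains white noise of intensity $m$ for $\theta$. Hence $Q(0)\le2\alpha$ by (2).

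Denote the integral in (7) by $\zeta$. Since $|v|\le1$ and $2K\ge q$,

$$|\zeta|\le48m2^{-K}\|\hat v\|_q^q\le\frac{\beta m}B\,\mathbb E\big(\|\theta-g\|_q^q\ \big|\ \text{all data}\big).$$

By (9) and Jensen's inequality, $\mathbb E_ue^{|\zeta|/\beta}\le2$. Average (7) over the preliminary data, and apply Jensen's inequality conditionally on the event $\tau(\theta,\theta')\ge2\eta$. This gives

$$|Q'(u)|\le\beta\,Q(u)\ln\frac2{Q(u)}.$$

Standard experiments have positive likelihood ratios, so $Q$ is either identically zero or everywhere positive. In the latter case, $\ln\ln(2/Q)$ is $\beta$-Lipschitz. In either case,

$$Q(1)\le2\big(Q(0)/2\big)^{e^{-\beta}}\le2\alpha^{1-\beta}.$$

It remains to simulate $E_1$. A new pair $(x,y)$ yields a $t$-trial if we draw a sign of mean $\sqrt t\,(y-g(x))/2$. The number of pairs required is Poisson with mean at most $32mK^2$. It exceeds $64mK^2$ with probability at most $e^{-3m}$, which is at most $\alpha$ by (4).

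Thus $m+64mK^2$ signed observations give a $(2\eta,3\alpha^{1-\beta})$-estimator with values in the support of the prior. Apply Lemma 1 and let $\alpha$ decrease to $\mathrm{WN}_m(\eta)$. Finally, we can take $K\le C\log(2H/\beta)$. $\square$

**Proof of Theorem 2.** It suffices to obtain (9), for each prior, with $q=p+3$ and $B=C(D,p)$. Let $g$ be a posterior draw based on $m$ signed observations. We use tests between balls, following Le Cam and Birgé [14].

Fix $0<\delta\le1$. Partition $\Theta$ into $N\le\exp(D(8/\delta)^p)$ cells, each within uniform distance $\delta/8$ of a function $h_i$ with $|h_i|\le1$. Suppose that $\theta$ and $g$ lie in cells $i$ and $k$, and that $\mu\{|\theta-g|>\delta\}>a$. Then $G=\{|h_i-h_k|>3\delta/4\}$ has measure greater than $a$.

For any fixed pair of cells with $\mu(G)>a$, consider

$$\omega=\mathbf 1_G(x)\operatorname{sgn}(h_i-h_k)(x)\Big(y-\frac{h_i(x)+h_k(x)}2\Big).$$

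We have $|\omega|\le2$ and $\mathbb E\omega^2\le4\mu(G)$. The mean of $\omega$ is at least $\delta\mu(G)/4$ on cell $i$ and at most $-\delta\mu(G)/4$ on cell $k$. The Chernoff bound with parameter $\delta/32$ shows that the sign of the sample sum distinguishes the cells with errors at most $e^{-ma\delta^2/256}$. Summing (3) over pairs of cells gives

$$\mathbb P\big\{\mu\{|\theta-g|>\delta\}>a\big\}\le2Ne^{-ma\delta^2/256}.$$

Hence $\big\|m\mu\{|\theta-g|>\delta\}\big\|_\psi\le C(D,p)\delta^{-p-2}$. Now

$$\|\theta-g\|_q^q\le\sum_{j\ge0}2^{(1-j)q}\mu\{|\theta-g|>2^{-j}\}.$$

For $q=p+3$, the triangle inequality for $\|\cdot\|_\psi$ gives (9). $\square$

The converse needs a further step. Any experiment containing trials has a strictly increasing information function, so it cannot be matched by white noise alone. We will match it by white noise and a much weaker set of trials, and then remove those trials by the next lemma. The choice of a time at which conditional information is small resembles the argument of [15].

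**Lemma 4.** *Let $Y,Z,s$ be as in Lemma* 3(b), *and let $E$ be another experiment. Suppose that $(E,Y)$ admits an $(\eta,\alpha)$-estimator $T$ with values in the support of the prior. Then, for integers $k,l\ge1$, the experiment consisting of $E$ and $kl$ copies of $Z$ admits such an estimator with parameters*

$$\Big((2l+1)\eta,\ \ (2l+1)\alpha+\sqrt{s/(4k^l)}\Big).$$

**Proof.** Put $\mathscr D_j=(E,Z_1,\dots,Z_j)$. A *hint at time $j$* is a random support point drawn from a law depending on $(\theta,\mathscr D_j)$. We construct hints $U_i$ at times $j_i\le ki$ with

$$\mathbb P\{\tau(U_i,\theta)\ge(2i+1)\eta\}\le(2i+1)\alpha,\qquad I(U_i;\theta\mid\mathscr D_{j_i})\le\frac s{2k^i}.\tag{10}$$

Start with $U_0=T(E,Y)$ and $j_0=0$. Here (10) follows from (8) and $I(\theta;Y\mid E)\le I(\theta;Y)$.

Suppose that $U_i$ has been constructed. The chain rule and data processing give

$$\sum_{j=j_i}^{j_i+k-1}I(U_i;Z_{j+1}\mid\mathscr D_j)\le I(U_i;\theta\mid\mathscr D_{j_i}).$$

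Choose $j$ for which the summand is at most $s/(2k^{i+1})$, and let $Y'$ be a fresh copy of $Y$. Applying (8) conditionally on $\mathscr D_j$ gives the same bound for $I(U_i;Y'\mid\mathscr D_j)$.

Draw $\theta'$ from the posterior given $(\mathscr D_j,Y')$. By data processing,

$$I(U_i;\theta'\mid\mathscr D_j)\le\frac s{2k^{i+1}}.$$

Each of $\theta,\theta'$ is at distance less than $\eta$ from $T(E,Y')$, except with probability at most $\alpha$. Therefore

$$\mathbb P\{\tau(U_i,\theta')\ge(2i+3)\eta\}\le(2i+3)\alpha.$$

The pairs $(\theta',\mathscr D_j)$ and $(\theta,\mathscr D_j)$ have the same law. So there is a hint $U_{i+1}$ at time $j_{i+1}=j$ for which $(U_{i+1},\theta,\mathscr D_j)$ is distributed as $(U_i,\theta',\mathscr D_j)$. This completes the induction.

Finally, draw the estimate from the conditional law of $U_l$ given $\mathscr D_{j_l}$ alone. By Pinsker's inequality and (10), this changes the error probability by at most $\sqrt{s/(4k^l)}$. $\square$

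**Proof of Theorem 3.** Put $\alpha=6\,\mathrm{AC}_m(\eta)$. Let $Y$ be a signed sample whose size is Poisson with mean $2m$. This size is below $m$ with probability at most $e^{-m/4}$. By (4), the experiment $Y$ admits an estimator with accuracy $\eta$ and error probability at most $\alpha$ for every $f\in\Theta$. With $v=2\theta$, it consists of $1/4$-trials, and $J_Y\le2m/3$.

We may assume that $L\alpha$ is below a suitably small constant, since otherwise (6) is trivial. Under (U) and (N), all constants may depend on $D,p,\gamma$. We first construct a white noise estimator $T$, using intensity $m_1\le CLm$, such that

$$\mathbb P_f\{\tau(T,f)\ge r\}\le\tfrac14\quad\text{for all }f\in\Theta,\qquad r=CL\eta.\tag{11}$$

*Step 1: general classes.* We have $Q_Y(2\eta)\le2\alpha$. Apply Lemma 4 to the posterior draw, with trivial $E$ and

$$s=4m/3,\qquad k=2,\qquad l=\lceil\log(50m)\rceil.$$

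The copies of $Z$ have total intensity at most $12lm$ for $\theta$. The accuracy is $(4l+2)\eta$, and the error probability is at most $(4l+2)\alpha+1/10\le1/4$. Lemma 1 gives (11).

*Step 2: classes satisfying* (U) *and* (N). Step 1 covers bounded $m$, so let $m$ be large. Put $\varepsilon=m^{-1/(p+3)}$. Using white noise of intensity $m$, maximize the likelihood over a maximal $\varepsilon$-separated subset of $\Theta$ in $L_2(\mu)$.

This net has at most $\exp(D(3/\varepsilon)^p)$ points. A point farther than $3\varepsilon$ from $f$ beats the point nearest to $f$ with probability at most $e^{-m\varepsilon^2/2}$. By the union bound and (N), the selected point $g$ satisfies

$$\|f-g\|_\infty\le\delta:=m^{-\kappa},\qquad\kappa=\frac\gamma{p+4},$$

with probability at least $7/8$. It is therefore enough to achieve error probability $1/8$ on each class $\{f\in\Theta:\|f-g\|_\infty\le\delta\}$, using fresh white noise.

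Fix a prior on this class. In this step, put $v=(\theta-g)/\delta$ and $t_0=4\delta^2$. A $t_0$-trial $(x,\sigma)$ produces a signed observation of $\theta$: draw a sign of mean $g(x)+\sigma/2$.

Apply Lemma 2(b) with $K=\lceil\log m\rceil$. Let $E_0$ consist of $t_0$-trials with mean number $2m$ and $t_j$-trials with mean numbers $2mc_j^-$. Let $E_1=(E,Y_1)$, where $E$ is white noise of intensity $2mt_0$ for $v$, and $Y_1$ consists of $t_j$-trials with mean numbers $2mc_j^+$.

The information functions differ by at most $2m4^{-K}\le2/m$, and $E_0$ can simulate $Y$. Hence (2) and (7) give

$$Q_{E_1}(2\eta)\le2\alpha+8/m.$$

Since $\varphi_w\le1/3$, Lemma 3(b) applies to $Y_1$ with $s=700m\delta^4K^4$. Use Lemma 4 with $k=\lceil m^\kappa\rceil$ and $l=\lceil2/\kappa\rceil$. For large $m$, the total intensity required for $\theta$ is

$$\delta^{-2}(2mt_0+kls)=8m+700klm\delta^2K^4\le9m.$$

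The accuracy is $(4l+2)\eta$, and the error probability is at most

$$(2l+1)(2\alpha+8/m)+m^{-1/2}\le1/8.$$

The number $l$ does not depend on $m$. Thus Lemma 1 gives (11) with $L=1$.

*Step 3: small error probabilities.* We turn $T$ into a list, in the manner of the blowing-up method [16], and then test its members. Fix a prior on $\Theta$. We may project the noise onto the finite-dimensional span of its support and treat the rest as a random seed.

Observe white noise of intensity $2m_1$, with noise $\xi$. By halving it and adding independent noises, form $N$ observations of intensity $m_1$ with noises $(\xi+\xi_i)/\sqrt2$. Apply $T$ to each, obtaining $T_1,\dots,T_N$.

For fixed $f$, let $b(\xi)$ be the conditional probability that $\tau(T_1,f)<r$. Since $\mathbb Eb\ge3/4$, we have $\mathbb P\{b\ge1/2\}\ge1/2$. The Neyman–Pearson lemma shows that $\Phi^{-1}\circ b$ is $1$-Lipschitz, unless $b\equiv1$. Gaussian isoperimetry then gives $\mathbb P\{b<u\}\le u$ for $u\le1/2$, and hence $\mathbb P\{b<u\}\le2u$ for all $u\ge0$. Consequently,

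$$\mathbb P\{\tau(T_i,\theta)\ge r\text{ for all }i\}=\mathbb E(1-b)^N\le\frac2{N+1}.\tag{12}$$

Condition on these data and on the list, and let $\nu$ be the posterior. Let $A_i$ consist of the support points for which $i$ is the first index with $\tau(T_i,f)<r$. Observe fresh white noise of intensity $3m$, and draw $\theta'$ from the final posterior.

Suppose that $\theta\in A_i$, $\theta'\in A_j$ and $\tau(\theta,\theta')\ge4r+2\eta$. Then the distance between $A_i$ and $A_j$ exceeds $2\eta$. For any fixed pair of cells with this property, $Y$ provides a test with both errors at most $\alpha$.

To transfer this test, condition $\nu$ on $A_i\cup A_j$ and return to $v=2\theta$. Apply (7) from $Y$ to the fresh white noise, with $F=A_i\times A_j$. The difference of information functions is positive, because $3m/4>2m/3$. At each $x$,

$$\sum_{(a,a')\in F}\pi_a\pi_{a'}(v_a-\hat v)(v_{a'}-\hat v)=-\Big(\sum_{a\in A_i}\pi_a(v_a-\hat v)\Big)^2\le0 .$$

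Thus the probability of $F$, which is at most $\alpha$ for $Y$ by (3), is also at most $\alpha$ for white noise. A posterior draw under the conditioned prior is therefore a white noise test with Bayes error at most $2\alpha$.

Apply (3) to this test under the full measure $\nu$. We get

$$\mathbb P\{\theta\in A_i,\ \theta'\in A_j\}\le2\alpha\big(\nu(A_i)+\nu(A_j)\big).$$

Sum over pairs, average over the first stage, and use (12) for both $\theta$ and $\theta'$. With $N=\lfloor\alpha^{-1/2}\rfloor$,

$$\mathbb P\{\tau(\theta,\theta')\ge4r+2\eta\}\le\frac4{N+1}+4N\alpha\le8\sqrt\alpha .$$

The total intensity is $2m_1+3m$. Lemma 1 proves (6). $\square$

**Proof of the Corollary.** We use the majority rule of [17]. Run an estimator with accuracy $\eta$ and error probability $\alpha$ on $k$ independent data sets. Select an output at distance less than $2\eta$ from more than half of the outputs, if there is one. For $\alpha\le1/4$, the result has accuracy $3\eta$ and error probability at most

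$$\big(4\alpha(1-\alpha)\big)^{k/2}\le\alpha^{k/10}.$$

Now apply Theorem 2 with $\beta=1/2$, or Theorem 3 with $L=1$. The error probability becomes at most $C\alpha^{k/20}$, which is at most $\alpha$ for a sufficiently large constant $k$. The last assertion follows from the isometric invariance of $\mathrm{WN}$. $\square$

## 6. EXAMPLES

The first example shows that the number $2$ in Theorems 1 and 2 cannot be reduced. It is modeled on the nonequivalence construction of [9]. Let $\mu$ be uniform on $N=m^4$ points, and let $\Theta$ consist of all functions with values $\pm m^{-1/4}$. Condition (U) holds with $D=1$ and $p=16$ for every $m$.

Let $S$ be the disjoint union of $\Theta$ and the set of sign vectors $e\in\{-1,1\}^N$. Put $\tau(e,f)=1$ if

$$\sum_xe(x)\operatorname{sgn}f(x)\ge\tfrac12m^{9/4},\tag{13}$$

and let all other distances between distinct points be $2$. This is a metric.

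For the coordinate signs of white noise of intensity $m$, the sum in (13) has independent terms. For large $m$, its mean is at least $0.7m^{9/4}$ and its variance is at most $m^4$. Hence $\mathrm{WN}_m(\eta)\to0$ for every $\eta>1$.

Now take the uniform prior and a signed sample of size $m^2$. The observed coordinates contribute at most $m^2$ to (13). Given the data, the others contribute a sum of independent symmetric signs. So, for any estimator, the probability of (13), and likewise that of recovering $f$ exactly, tends to zero. Thus $\mathrm{AC}_{m^2}(2)\to1$. A factor below $2$ fails even when the sample size is squared.

The second example is any closed set of functions bounded by $1$ in a $k$-dimensional subspace of $L_2(\mu)$. A volume estimate gives $\ln\overline P\le Ck$. Theorem 1 therefore transfers white noise bounds with a factor $C\log^2(2k/\beta)$ in the sample size. This holds for every $m$, with no assumption relating the uniform and $L_2$ norms on the subspace.

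The third example is a closed ball of the Hölder space $C^s([0,1]^d)$, for any $s>0$, intersected with $\{\|f\|_\infty\le1/4\}$. Condition (U) holds with $p=d/s$, so Theorem 2 applies to every marginal on the cube.

Suppose also that $\mu$ dominates a positive multiple of Lebesgue measure on the cube, and put $s'=\min(s,1)$. If a difference of two members of the class has uniform norm $a$, its absolute value exceeds $a/2$ on a set of measure at least $ca^{d/s'}$. Here $c>0$ depends on the ball and on $\mu$. Hence (N) holds with $\gamma=2s'/(2s'+d)$, and the Corollary applies.

As a loss, one may take the distance between $\mathcal Ff$ and $\mathcal Fg$, for any map $\mathcal F$ from $\Theta$ into a totally bounded metric space. The map need not be linear or continuous. This includes the uniform norm, Hausdorff distances between level sets, and nonlinear inverse problems with a totally bounded set of solutions. For all of them, the two models have the same sample complexity up to constant factors in size and accuracy, at every error probability up to $1/4$, including the range $s\le d/2$.
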